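# Few-Grid: Minimax Gaussian Process Optimization on Continuous Domains with a Bounded Number of Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel bandit algorithms on continuous domains often evaluate the objective on a finite grid. A fixed grid may have to be far larger than the effective dimension, while adaptive methods such as Ada-BKB change their grid throughout the run. We ask how many grids are needed for minimax regret if each has only about as many points as the effective dimension. Batched algorithms use of order $\log\log T$ phases for $T$ evaluations, and no bounded number of batches suffices. We show that for every Matérn kernel a number of grids independent of $T$ is enough. For smoothness $\nu$ in fixed dimension, the least such number is $1$ if $\nu\le2$, is $2$ if $2<\nu\le3$, and is $2\log_2\nu+O((\log\log\nu)^2)$ as $\nu\to\infty$. Finiteness depends on the Hilbert norm. On the Hölder ball of the same smoothness, which has the same minimax regret exponent, no bounded number of grids suffices once $\nu>3$. For the Gaussian kernel, the optimal regret with $r$ grids of subpolynomial size is $T^{1/(2-2^{1-r})+o(1)}$.

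## 1 INTRODUCTION

A standard way to maximize a noisy function on a continuous domain is to run a bandit algorithm on a finite set of candidates. For functions with at most two derivatives, one uniform grid gives optimal rates (Kleinberg, 2004; Auer et al., 2007). For smoother functions a fixed grid is wasteful, since its error remains quadratic in the spacing while the statistical error keeps improving. Adaptive discretization builds the candidates during the run (Bubeck et al., 2011; Shekhar and Javidi, 2018; Salgia et al., 2021). Rando et al. (2022) combine it with sketching in Ada-BKB, whose candidates are the leaves of a growing and pruned partition tree. Their experiments compare it with fixed grids, with random grids of matching size, and with wide trees of depth two.

These comparisons suggest a question that we have not found in the literature: *how many times must the discretization change?* Evaluations remain fully sequential, and only the introduction of new candidates is counted. This is the relevant cost when candidates must be prepared in advance, for example as a library of designs, and can then be tested one at a time.

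The closest results concern batches. Li and Scarlett (2022) attain near-optimal regret with $O(\log\log T)$ batches. They also prove that no bounded number of predetermined batches attains the minimax exponent, and Ma et al. (2026) extend this to adaptive batch lengths. Calandriello et al. (2022) keep the number of distinct evaluated points small, but choose these points one after another. The batch lower bounds do not apply to our question, because a sequential algorithm can keep learning from an old grid.

We show that for Matérn kernels the growth with $T$ can be removed altogether, and we determine the leading term of the optimal number of grids. The starting point is the variation bound in Lemma 1 of Rando et al. (2022), which charges the full norm of the objective to every cell. A Matérn norm must in fact be shared among the cells. Consequently, only a polynomially small fraction of the cells ever need new candidates, and these cells can be oversampled. The gain does not appear in the minimax rate, which Sobolev balls share with Hölder balls (Singh, 2021). It does decide whether the number of grids is finite.

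Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 lists what remains open. The proofs are in the appendices.

## 2 PROBLEM SETUP

Let $X=[0,1]^p$, let $x^*$ maximize $f:X\to\mathbb R$, and let $g(x)=f(x^*)-f(x)$ be the gap. We observe $y_t=f(x_t)+\epsilon_t$ with independent $\mathcal N(0,\xi^2)$ noise, $\xi>0$. The upper bounds use only that the noise is $\xi$-sub-Gaussian. The regret is $R_T=\sum_{t\le T}g(x_t)$.

**Definition 1.** An *$(r,M)$-policy* announces at most $r$ grids $G_1,G_2,\ldots\subset X$, each with at most $M$ points, and evaluates only points already announced. The grids, their announcement times and the evaluations may depend on all previous observations and on a random seed.

We consider three classes, all bounded by $1$ in the supremum norm.

- $\mathcal M_\nu$ is the unit ball of the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$. This space is $H^{\nu+p/2}(X)$ with an equivalent norm (Wendland, 2004).
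- $\mathcal C_\nu$ is the unit Hölder ball. Derivatives up to order $\lceil\nu\rceil-1$ are bounded, and those of top order are Hölder with exponent $\nu-\lceil\nu\rceil+1$.
- $\mathcal G$ is the unit ball of the RKHS of $k(x,x')=e^{-|x-x'|^2/\sigma^2}$.

By Sobolev embedding, $\mathcal M_\nu$ lies in a multiple of $\mathcal C_{\nu'}$ for every $\nu'<\nu$. Put
$$\omega=\frac1{2\nu+p},\qquad \rho=p\omega,\qquad d_T=T^\rho,$$
so that $2\nu\omega+\rho=1$. The maximal effective dimension of the Matérn kernel over $T$ points has order $d_T$ (Janz et al., 2026). The minimax regret of both $\mathcal M_\nu$ and $\mathcal C_\nu$ is $\sqrt{Td_T}=T^{1-\nu\omega}$ up to logarithms (Scarlett et al., 2017; Liu et al., 2021). Constants $c,C$ never depend on $T$, on $f$ or on the confidence level.

**Definition 2.** For $\mathcal F\in\{\mathcal M_\nu,\mathcal C_\nu\}$, let $r^*(\mathcal F)$ be the least $r$ for which there are $(r,M_T)$-policies with
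$$M_T\le d_T\,T^{o(1)},\qquad \sup_{f\in\mathcal F}\mathbb E R_T\le\sqrt{Td_T}\;T^{o(1)}.$$
If there is no such $r$, put $r^*(\mathcal F)=\infty$.

The exponent of $M_T$ is the smallest compatible with this regret, by the following standard fact.

**Lemma 1.** On $\mathcal M_\nu$ and on $\mathcal C_\nu$, every $(r,M)$-policy has worst-case expected regret at least $cT(rM)^{-\nu/p}$.

## 3 ALGORITHM

The algorithm prunes the domain using local polynomial estimates, which were used for smooth bandits by Shekhar and Javidi (2020) and Liu et al. (2021). Let $\mathcal Q_h$ be the closed dyadic cells of side $2^{-h}$. Let $\Pi_n$ be the polynomials of degree at most $n$, let $D=\dim\Pi_n$, and put
$$E(Q)=\min_{P\in\Pi_n}\max_Q|f-P|.$$

**Local fits.** Every nonempty compact $S\subset X$ contains a set $Z(S)=\{z_i\}$ of at most $D$ points for which there are $\pi_i\in\Pi_n$ with
$$|\pi_i|\le1\quad\text{and}\quad P=\sum_iP(z_i)\pi_i\quad\text{on }S,\text{ for all }P\in\Pi_n.\tag{1}$$
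To obtain it, maximize the absolute evaluation determinant of a basis of $\Pi_n|_S$ and apply Cramer's rule. These are Fekete points, or a barycentric spanner (Awerbuch and Kleinberg, 2008). Ties are broken lexicographically throughout.

Fix $\delta\in(0,1)$ and put $\Lambda=\log(2T/\delta)$. The routine $\mathrm{Fit}(S,a)$ evaluates each $z_i\in Z(S)$ exactly $\lceil8D^2\xi^2\Lambda/a^2\rceil$ times. It returns $\sum_i\bar y_i\pi_i$, where $\bar y_i$ are the sample means. If these points have gap at most $\Delta$, the routine has regret $O(\Lambda\Delta/a^2)$.

**Whole cells and cut cells.** As long as all of a cell $Q$ is nearly optimal, its initial points $Z(Q)$ are cheap to evaluate. New points are needed only when pruning cuts through the cell. The next two lemmas show that this is rare. In both, $f\in\mathcal M_\nu$ and $n=\lceil\nu+p/2\rceil$.

**Lemma 2.** For every $h\ge0$, $\ \sum_{Q\in\mathcal Q_h}E(Q)^2\le C\,2^{-2\nu h}$.

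**Lemma 3.** Let $w=2^{-h}$, $v\in\mathbb R$ and $\max_{Q\in\mathcal Q_h}E(Q)<\Delta\le1$. At most $Cw^{1-p}\Delta^{-2\omega}$ cells of $\mathcal Q_h$ contain both a point with $f\ge v+\Delta$ and a point with $f\le v-\Delta$.

Lemma 2 is classical, and Lemma 3 uses the adaptive partitions of Birman and Solomjak (1967). The proofs are in Appendix B.1. For $\Delta\ge w^\nu$, the cells counted in Lemma 3 form a fraction $O(w^\rho)$ of all cells.

### 3.1 Few-Grid

The algorithm works through the accuracy levels $2^{-i}$ for $i<I$. Given $r\ge2$, it changes the grid at the levels
$$i_j=\left\lceil I\,\frac{1-2^{-j}}{1-2^{1-r}}\right\rceil,\qquad j=0,\ldots,r-1.$$
This schedule comes from batched bandits (Perchet et al., 2016; Gao et al., 2019), but here it governs only the cut cells. Whole cells are fitted again at every level. A cut cell is fitted accurately enough to need no further evaluation until the next grid.

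**Algorithm 1: Few-Grid.** The inputs are $T,\delta,r,h,n,I$. The run stops after $T$ evaluations.

1. For each $Q\in\mathcal Q_h$, set $S_Q=Q$ and mark $Q$ whole.
2. For each stage $j=1,\ldots,r-1$:
   - Announce $G_j=\bigcup_QZ(S_Q)$, over the remaining cells.
   - For each cut cell, set $\hat P_Q=\mathrm{Fit}(S_Q,2^{-i_j})$.
   - For each level $i=i_{j-1},\ldots,i_j-1$, with $\Delta=2^{-i}$:
     - (a) For each whole cell, set $\hat P_Q=\mathrm{Fit}(Q,\Delta)$.
     - (b) Compute $\hat m=\max_Q\max_{S_Q}\hat P_Q$.
     - (c) Mark as cut each whole cell with $\min_Q\hat P_Q<\hat m-8\Delta$.
     - (d) For each cut cell, replace $S_Q$ by $\{x\in S_Q:\hat P_Q(x)\ge\hat m-2\Delta\}$. Discard the cell if this set is empty.
     - (e) For each remaining cell that was marked in (c), set $\hat P_Q=\mathrm{Fit}(Q,2^{-i_j})$.
3. Announce one point of $\bigcup_QS_Q$ as $G_r$, and evaluate it until time $T$.

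## 4 MAIN RESULTS

Theorem 1 shows that a bounded number of grids suffices for every Matérn kernel. Theorem 2 shows that this number has the right leading term. Theorems 3 and 4 treat low smoothness, Hölder balls and the Gaussian kernel.

### 4.1 Regret Analysis

**Theorem 1 (Regret Bound).** Let $\nu>0$, $p\ge1$ and
$$r=1+\left\lceil\log_2\left(1+\frac{\nu(2\nu+p)}p\right)\right\rceil.$$
With the parameters of Appendix B.2, Few-Grid is an $(r,Cd_T)$-policy. For every $f\in\mathcal M_\nu$, with probability at least $1-\delta$,
$$R_T\le C\sqrt{Td_T}\,\big(\log(2T/\delta)\big)^{\frac\nu{2\nu+p}}.$$

For comparison, Ada-BKB changes its leaf set at every refinement, and its regret bound is $O(\sqrt T\,d_{\rm eff}\log T)$. With $r$ batches, the regret is at least of order $T^{(1-\nu\omega)/(1-(\nu\omega)^r)}$ (Ma et al., 2026), which exceeds the bound above by a power of $T$.

### 4.2 Analysis of the Number of Grids

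**Theorem 2 (Lower Bound).** Let $u=2\log_2(1+2\nu/p)$. Then
$$u-15(\log_2u)^2-22\ \le\ r^*(\mathcal M_\nu)\ \le\ u+\log_2p+3.$$
In particular, for fixed $p$ and $\nu\to\infty$,
$$r^*(\mathcal M_\nu)=2\log_2\nu+O((\log\log\nu)^2).$$

**Theorem 3 (Low Smoothness and Hölder Balls).** In every dimension,
$$r^*(\mathcal C_\nu)=\begin{cases}1,&0<\nu\le2,\\2,&2<\nu\le3,\\\infty,&\nu>3.\end{cases}$$
For $\nu\le3$, $r^*(\mathcal M_\nu)=r^*(\mathcal C_\nu)$.

Thus the widely used Matérn-$5/2$ kernel needs exactly two grids. The proof shows that the second can be a single point.

**Theorem 4 (Gaussian Kernel).** Fix $r\ge1$ and let $\kappa_r=1/(2-2^{1-r})$. Every sequence of $(r,T^{o(1)})$-policies has worst-case expected regret at least $T^{\kappa_r-o(1)}$ on $\mathcal G$. Some such sequence attains $T^{\kappa_r+o(1)}$.

The exponent $\kappa_r$ is also that of $r$ batches (Li and Scarlett, 2022). The new part is the lower bound: for the Gaussian kernel, sequential evaluation within small grids does not improve the exponent.

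**Discussion on the number of grids.** Lemma 3 allows each cut cell about $T^{p/(2\nu+p)^2}$ times the regret of an average cell. Each additional grid roughly halves the exponent of the excess cost of a cut cell. The two balance after about $\log_2(\nu^2)$ grids, which explains the factor $2$.

The lower bounds use change of measure over separate time windows, as in Gao et al. (2019). A hidden bump is not enough here, since a sequential policy finds it on the first grid. We instead use nested peaks of decreasing polynomial degree. Each peak can be located cheaply only from points close to the previous one, so each requires a new grid.

## 5 CONCLUSION

For Matérn kernels, a discretization of minimal size has to change only a bounded number of times, and the optimal number is $(2+o(1))\log_2\nu$. For Hölder balls with $\nu>3$ and for the Gaussian kernel, no bounded number suffices.

The exact value of $r^*(\mathcal M_\nu)$ for general $\nu>3$ remains open, and the constants in our lower bound make it informative only for very large $\nu$. The results count grids and make no claim about running time. Few-Grid also uses the smoothness, the norm bound and the horizon. It would be interesting to know whether a bounded number of grids is possible when the horizon is unknown.

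## A AUXILIARY RESULTS

**Proposition 1 (Accuracy of fits).** With probability at least $1-\delta$, every completed call $\mathrm{Fit}(S,a)$ with $S\subset Q$ and $E(Q)\le a/(2D+2)$ returns a polynomial within $a$ of $f$ on $S$.

*Proof.* Conditionally on the past, each sample mean has error above $a/(2D)$ with probability at most $2e^{-\Lambda}=\delta/T$. There are at most $T$ sample means. If none has such an error, apply (1) to the best approximation of $f$ on $Q$. The total error is at most $(D+1)E(Q)+a/2\le a$. ∎

**Proposition 2 (Regret of Few-Grid).** Suppose $|f|\le1$ and $E(Q)\le2^{-I}/(2D+2)$ for all $Q\in\mathcal Q_h$. Let $K'$ count the cells on which, for some $0\le i<I$, the gap takes both a value at most $4\cdot2^{-i}$ and a value at least $6\cdot2^{-i}$. With probability at least $1-\delta$,
$$R_T\le C\Big(\Lambda2^{hp}2^I+r\Lambda K'\,2^{I+I/(2^{r-1}-1)}+T2^{-I}\Big).$$

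*Proof.* Work on the event of Proposition 1. We show by induction that, once levels $0,\ldots,i-1$ are complete, some $S_Q$ contains $x^*$ and $g\le20\cdot2^{-i}$ on every $S_Q$. This holds for $i=0$.

At step (b) of level $i$, each $\hat P_Q$ is within $\Delta$ of $f$ on $S_Q$. For cut cells this holds because $i<i_j$. Hence $|\hat m-f(x^*)|\le\Delta$, and $\hat m-\hat P_Q$ is within $2\Delta$ of $g$ on $S_Q$. It follows that $x^*$ survives, that $g\le10\Delta$ on cells that stay whole, and that $g\le4\Delta$ on the new sets of cut cells. This proves the induction step.

A cell refitted in (e) contains a point with gap above $6\Delta$ and a point with gap at most $4\Delta$. So at most $K'$ cells are ever fitted while cut.

Step (a) has regret at most $C\Lambda2^{hp}2^i$ at level $i$, and these costs sum to the first term. In stage $j$, a cell is fitted at most once while cut, at points with gap at most $20\cdot2^{-i_{j-1}}$. This costs at most $C\Lambda2^{2i_j-i_{j-1}}$. The schedule gives
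$$2i_j-i_{j-1}\le\frac I{1-2^{1-r}}+2=I+\frac I{2^{r-1}-1}+2,$$
which yields the second term. The final point has gap at most $20\cdot2^{-I}$. ∎

For the lower bounds, given $U\subset X$, let $m(U)$ be the index of the first grid meeting $U$. Let $\tau(U)$ be the number of evaluations made before that grid is announced. If no grid meets $U$, put $m(U)=\infty$ and $\tau(U)=T$. Then $\tau(U)$ is a stopping time, and $x_t\notin U$ for $t\le\tau(U)$.

Suppose an event $\mathcal E$ is determined by the seed and the observations up to a stopping time $\tau\le T$. The divergence decomposition and Pinsker's inequality (Lattimore and Szepesvári, 2020, Chapters 14–15) give
$$|\mathbb P_f(\mathcal E)-\mathbb P_{f'}(\mathcal E)|\le\frac1{2\xi}\Big(\mathbb E_f\sum_{t\le\tau}(f-f')^2(x_t)\Big)^{1/2}.\tag{2}$$
By Jensen's inequality, averages over random parameters can be moved inside the square root.

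**Nested peaks.** Fix integers $J\ge1$, $N\ge2$ and $\beta\ge0$, with $\beta\ge1$ if $J\ge2$. Fix $L\ge4(2N)^{2\beta+1}$. Put
$$A=2\beta+3,\quad q_j=2A^{J-j},\quad L_1=L,\quad L_{j+1}=L_j^\beta,\quad s_0=1,\quad s_j=s_{j-1}/L_j.$$
Let $\Theta=N^{-1}\mathbb Z^p\cap B(0,1/4)$, so that $|\Theta|\ge cN^p$. Balls are open and Euclidean. For $\theta\in\Theta^J$ define $c_0=0$ and
$$c_j=c_{j-1}+s_{j-1}\theta_j,\qquad U_j=B\Big(c_j,\frac{s_{j-1}}{2N}\Big),\qquad\varphi_j(y)=\Big(\frac{|y-c_j|}{s_j}\Big)^{q_j}.$$
Finally, let $\psi_\theta=\sum_{j=1}^J\varphi_j$ and $Y=L_J/(2N)$.

**Lemma 4.**

1. $B(0,1/2)\supset U_1\supset\cdots\supset U_J$. Given $\theta_1,\ldots,\theta_{j-1}$, distinct values of $\theta_j$ give disjoint balls $U_j$.
2. $\psi_\theta(c_J)\le J$, and $\psi_\theta\ge Y^2$ outside $U_J$.
3. If $\theta$ and $\theta'$ agree in their first $j\ge1$ coordinates, then $(\psi_\theta-\psi_{\theta'})^2\le J^2\psi_\theta$ outside $U_j$.
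4. $\psi_\theta$ is a polynomial of degree $q_1$ with coefficients bounded by $C(J,\beta,p)L^{q_1}$.

*Proof.* We have $U_{j+1}\subset B(c_j,s_j/2)$, and $B(c_j,s_j)\subset U_j$ for $j\ge1$. The points of $\Theta$ are $1/N$-separated. This gives part 1, and also $\varphi_j(c_J)\le1$. Since $q_J=2$, part 2 follows.

Let $j<J$, $y\notin U_j$ and $v=|y-c_j|/s_j$. Then $v\ge L_j/(2N)\ge1$, and the condition on $L$ gives $v^{2\beta+1}\ge4L_j^{2\beta}$. Also $|y-c_{j+1}|\le2vs_j$. Therefore
$$\varphi_{j+1}(y)^2\le\big(4v^2L_j^{2\beta}\big)^{q_{j+1}}\le v^{Aq_{j+1}}=\varphi_j(y).$$
A point outside $U_j$ is outside all later balls, so $\varphi_i\ge1$ there for $i\ge j$. Iterating the display gives $\varphi_i\le\sqrt{\varphi_j}$ for all $i>j$. For both $\theta$ and $\theta'$, the sum of the terms with $i>j$ thus lies in $[0,J\sqrt{\varphi_j}]$. This proves part 3.

On $1\le|y|\le2$, the same bounds give $0\le\psi_\theta\le J(3L)^{q_1}$. Each $q_j$ is even, and all norms on $\Pi_{q_1}$ are equivalent. This proves part 4. ∎

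Take $K$ cubes in $X$ with disjoint interiors, and let $\zeta_b$ map cube $b$ affinely onto $[-1,1]^p$. Let $\chi_b:X\to[0,1]$ have disjoint supports, each within its cube. Let $f_0\le0$ vanish on the cubes, and let $\gamma>0$. For $\theta=(\theta^1,\ldots,\theta^K)\in(\Theta^J)^K$, put
$$f_\theta=f_0-\gamma\sum_{b=1}^K\chi_b\cdot(\psi_{\theta^b}\circ\zeta_b).\tag{3}$$
Write $U_j^b$ for the copy of $U_j$ in cube $b$. Let $a$ bound $\gamma\chi_b\cdot(\psi_{\theta^b}\circ\zeta_b)$ for all $b$ and $\theta$. By Lemma 4 we may take $a=C\gamma L^{q_1}$.

**Lemma 5 (One peak per grid).** Suppose an $(r,M)$-policy satisfies $\mathbb E_{f_\theta}\sum_{t\le T}(-f_\theta(x_t))\le R$ for all $\theta$. Draw $\theta$ and $b$ independently and uniformly, and run the policy on $f_\theta$. Put
$$\eta_1=\frac{rM}{K|\Theta|},\qquad\eta_2=\frac1{2\xi}\sqrt{\frac{\gamma R}K}.$$

1. For integers $0\le t<T$, $\ \mathbb P(\tau(U_1^b)\le t)\le\eta_1+\frac a{2\xi}\sqrt{t/K}$.
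2. For $1\le j<J$, $\ \mathbb P\big(m(U_j^b)=m(U_{j+1}^b)<\infty\big)\le\eta_1+J\eta_2$.
3. Suppose also that $Y\ge2J$, that $\chi_b=1$ on $U_1^b$, and that the expected regret on every $f_\theta+\gamma Y\chi_b$ is at most $R$. For integers $1\le t\le T$,
$$\mathbb P(\tau(U_J^b)\ge t)\le\frac{2R}{\gamma Yt}+\eta_2.$$

*Proof.* We begin with part 2. Obtain $\theta'$ from $\theta$ by redrawing $\theta^b_{j+1},\ldots,\theta^b_J$. Then $(\theta',b)$ has the same law as $(\theta,b)$, and $U_j^b$ is unchanged. Let $\mathcal E$ be the event that the first grid meeting $U_j^b$ exists and also meets the ball $U^b_{j+1}$ defined by $\theta'$. The probability in the statement is the average of $\mathbb P_{f_{\theta'}}(\mathcal E)$.

Given $\theta$, the run on $f_\theta$ is independent of $b$ and of the redrawn coordinates. It announces at most $rM$ points, and the $K|\Theta|$ possible target balls are disjoint. So the average of $\mathbb P_{f_\theta}(\mathcal E)$ is at most $\eta_1$.

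The event $\mathcal E$ is determined at time $\tau(U_j^b)$. At every point evaluated until then, Lemma 4 gives
$$(f_\theta-f_{\theta'})^2\le J^2\gamma\cdot\gamma\chi_b\,(\psi_{\theta^b}\circ\zeta_b).$$
The average of the right side over $b$ is at most $J^2\gamma(-f_\theta)/K$. Now apply (2).

For part 1, redraw all of $\theta^b$. Let $\mathcal E$ be the event that a grid announced by time $t$ meets the new ball $U_1^b$. Its average probability under $f_\theta$ is again at most $\eta_1$. The difference $f_\theta-f_{\theta'}$ is bounded by $a$ and vanishes outside the support of $\chi_b$. Apply (2) with $\tau=t$.

For part 3, let $f'=f_\theta+\gamma Y\chi_b$. By Lemma 4, $\max f'\ge\gamma(Y-J)\ge\gamma Y/2$, while $f'\le0$ outside $U_J^b$. Markov's inequality gives $\mathbb P_{f'}(\tau(U_J^b)\ge t)\le2R/(\gamma Yt)$. Outside $U_J^b$ we have $(f'-f_\theta)^2\le\gamma\cdot\gamma\chi_b(\psi_{\theta^b}\circ\zeta_b)$. Apply (2) at $\tau(U_J^b)$ and average over $b$. ∎

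## B PROOFS OF MAIN RESULTS

Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals $1$ on $B(0,1/2)$ and has compact support in $B(0,1)$. We use the following consequence of interpolation between integer orders.

**(S)** Let $W\le1$. If a smooth function supported in $X$ has derivatives of each order $m$ bounded by $C_maW^{-m}$, then its Hölder and Sobolev norms of order $s$ are at most $CaW^{-s}$.

### B.1 Proofs of Lemmas 1, 2 and 3

*Lemma 1.* Both classes contain $2rM$ rescaled copies of $\chi$ with disjoint supports and height $c(rM)^{-\nu/p}$. Under $f=0$, one of these supports is never evaluated with probability at least $1/2$. This probability is the same under the corresponding bump, since the two runs agree until the support is evaluated. ∎

*Lemma 2.* Let $s=\nu+p/2$. The Bramble–Hilbert lemma, including fractional orders (Dupont and Scott, 1980), gives $\inf_{P\in\Pi_n}\|f-P\|_{H^s}\le C|f|_{H^s}$ on the unit cube. Sobolev embedding and scaling then give $E(Q)\le C2^{-\nu h}|f|_{H^s(Q)}$. The squared seminorm is an integral of a nonnegative function over $Q$ or $Q\times Q$. Its sum over the cells is therefore at most $|f|^2_{H^s(X)}\le C$. ∎

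*Lemma 3.* Starting from $X$, split each dyadic cube $Q'$ until $E(Q')<\Delta$. The process stops by depth $h$. The parent of a terminal cube has error at least $\Delta$. By Lemma 2, the number of terminal cubes of depth $j$ is at most
$$\min\{2^{jp},\,C\Delta^{-2}2^{-2\nu j}\}.$$

Let $P$ be the best approximation on a terminal cube of depth $j$. On every counted cell inside it, $P-v$ takes both signs and so has a zero. In the unit cube, the $\eta$-neighbourhood of the zero set of a nonzero polynomial of degree at most $n$ has volume at most $C(n,p)\eta$ (Wongkew, 1993). After rescaling, the terminal cube therefore contains at most $C2^{(h-j)(p-1)}$ counted cells. The total is at most
$$Cw^{1-p}\sum_{j\ge0}\min\{2^j,\ \Delta^{-2}2^{-j(2\nu+p-1)}\}\le Cw^{1-p}\Delta^{-2\omega},$$
since the two geometric sequences cross at $2^j=\Delta^{-2\omega}$. ∎

### B.2 Proof of Theorem 1

If $T\le C\Lambda$, any single point satisfies the bound. Otherwise take $n=\lceil\nu+p/2\rceil$, and choose $w=2^{-h}$ within a factor $2$ of $(\Lambda/T)^\omega$. By Lemma 2 there is $C_0\ge1$ with $(2D+2)E(Q)\le C_0w^\nu$ on $\mathcal Q_h$. Let $I$ be the largest integer with $2^{-I}\ge C_0w^\nu$. Each grid has at most $Dw^{-p}\le Cd_T$ points.

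Apply Lemma 3 with $\Delta=2^{-i}$ and $v=f(x^*)-5\Delta$, and sum over $i<I$. This gives
$$K'\le Cw^{1-p}2^{2\omega I}\le Cw^{\rho-p}.$$
The choice of $r$ ensures $2^{r-1}-1\ge\nu/\rho$, so $2^{I/(2^{r-1}-1)}\le w^{-\rho}$. Proposition 2 yields
$$R_T\le C(\Lambda w^{-p-\nu}+Tw^\nu)\le CT^{1-\nu\omega}\Lambda^{\nu\omega}.\qquad∎$$

### B.3 Proof of Theorem 2

Note that $u=2\log_2(1/\rho)$. The upper bound follows from Theorem 1 with $\delta=1/T$, because $1+\nu/\rho\le3p/(2\rho^2)$.

The lower bound is trivial for $u<22$, so assume $u\ge22$. Take $(r,M)$-policies with $M=T^{\rho+o(1)}$ and worst-case expected regret at most $R=T^{1-\nu\omega+o(1)}$. Powers of $T$ that denote times are rounded to integers.

**One block.** Let $0<z\le1/4$ and $J\ge1$ satisfy
$$8(2J+1)^J\,(2\rho+\rho^2/z)\le1.\tag{4}$$
Inside any fixed subcube of $X$, we construct a random function that forces $J$ announcements in the time window
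$$\big(T^{1-2z},\ T^{1-2z'}\big),\qquad z'=2^{-J-5}z.\tag{5}$$

Take $\beta=J-1$, so that $A=2J+1$, and set
$$\alpha=\omega(2z+\rho),\qquad\mu=2\alpha,\qquad\lambda=z/q_1,$$
$$W=T^{\alpha-\omega},\qquad N=\lceil T^\mu\rceil,\qquad L=T^\lambda,\qquad\gamma=T^{-\nu\omega-p\mu}.$$
Condition (4) says exactly that $\lambda\ge2Ap\mu$. Hence $L\ge4(2N)^{2\beta+1}$ and $Y\ge2J$ for large $T$. Since $\alpha<\omega$, the subcube contains $K\asymp W^{-p}=T^{\rho-p\alpha}$ disjoint cubes of side $2W$. Use (3) with $\chi_b=\chi\circ\zeta_b$.

Here $a=C\gamma T^z$. By Lemma 4 and (S), the block has Sobolev norm of order $\nu+p/2=1/(2\omega)$ at most
$$C\gamma T^zW^{-1/(2\omega)}=CT^{-p\mu}\to0.$$
The same holds for $\gamma Y\chi_b$, since $Y\le T^z$.

We now check that all the bounds of Lemma 5 tend to zero. We have
$$\eta_1\le T^{-p\alpha+o(1)},\qquad\frac{\gamma R}K=T^{-p\alpha+o(1)},\qquad\frac{a^2T^{1-2z}}K\le CT^{-3p\alpha}.$$
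Write $L_J=T^{\lambda_J}$. Then $\lambda_J\ge\lambda\ge2(p+1)\mu$. Also, with the convention $0^0=1$,
$$\lambda_J=\frac z2\Big(\frac\beta{2\beta+3}\Big)^\beta\ge e^{-3/2}2^{-J}z\ge\frac{2^{-J}z}5.$$
Thus $\lambda_J-(p+1)\mu\ge2^{-J}z/10>2z'$, and
$$\frac R{\gamma YT^{1-2z'}}=T^{2z'-\lambda_J+(p+1)\mu+o(1)}\to0.$$

By Lemma 5 and the nesting of the balls, with probability tending to one,
$$m(U_1^b)<\cdots<m(U_J^b)<\infty,$$
and all these grids are announced within (5).

**Many blocks.** Define
$$v_1=u-2,\qquad J_i=\left\lfloor\frac{v_i}{4\log_2v_i}\right\rfloor,\qquad v_{i+1}=v_i-J_i-5,\qquad z_i=\rho^22^{v_i},$$
and continue while $v_i\ge20$. Let $\ell$ be the last such index.

For $i\le\ell$ we have $J_i\ge1$, $z_i\le1/4$ and $\rho\le2^{-v_i/2}$. Moreover $(2J_i+1)^{J_i}\le v_i^{J_i}\le2^{v_i/4}$. The left side of (4) is therefore at most $24\cdot2^{-v_i/4}<1$. Since $z_{i+1}=z_i'$, the windows (5) are disjoint.

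Place independent blocks with parameters $(z_i,J_i)$ in $\ell$ disjoint subcubes, and let $f$ be their sum. The number $\ell$ does not depend on $T$. For large $T$, both $f$ and the raised functions in part 3 of Lemma 5 belong to $\mathcal M_\nu$. As $\max f=0$, we have $R_T=\sum_t(-f(x_t))$.

Lemma 5 thus applies to each block conditionally on the others, whose sum serves as $f_0$. By a union bound, for large $T$ some run announces at least $\sum_iJ_i$ grids.

Finally, $v_{i+1}\le v_i\big(1-1/(4\log_2u)\big)$, so
$$\ell\le1+4(\log_2u)\ln(u/20)\le3(\log_2u)^2.$$
Therefore
$$r\ge\sum_{i\le\ell}J_i=v_1-v_{\ell+1}-5\ell\ge u-22-15(\log_2u)^2.\qquad∎$$

### B.4 Proof of Theorem 3

The upper bounds below hold for Hölder balls of any fixed radius. They transfer to $\mathcal M_\nu$ by using $\mathcal C_{\nu'}$ and letting $\nu'\uparrow\nu$ sufficiently slowly with $T$. In both upper bounds, take $w=2^{-h}\asymp T^{-\omega}$.

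**One grid suffices for $\nu\le2$.** This is the classical argument. The point of $w\mathbb Z^p\cap X$ nearest to $x^*$ lies in the smallest face of $X$ containing $x^*$. If $\nu>1$, the derivatives of $f$ along this face vanish at $x^*$. So this lattice point has gap $O(w^\nu)$ for every $\nu\le2$. A minimax finite-armed policy (Audibert and Bubeck, 2009) then has regret $O(\sqrt{Tw^{-p}}+Tw^\nu)$.

**One grid fails for $\nu>2$.** Take $f(x)=-c|x-z|^2$ with $z$ uniform on $X$. This function lies in both classes. With probability at least $1/2$, the first grid is at distance at least $c'M^{-1/p}$ from $z$. The expected regret is then at least $c''TM^{-2/p}\ge T^{1-2\omega-o(1)}$.

**Two grids suffice for $2<\nu\le3$.** Divide $[0,1]$ into intervals of length $w$. Subdivide the two extreme intervals dyadically toward $0$ and $1$, down to length $w^3$. The products of these intervals form $O(w^{-p})$ boxes. Call a box *inner* if none of its factors comes from an extreme interval. There are $O(hw^{1-p})$ other boxes.

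We claim that, for $\Delta\ge w^\nu$,
$$\sum_{Q:\ \min_Qg\le\Delta}\max_Qg\le Chw^{-p}\Delta.\tag{6}$$

Let $3Q$ be the concentric threefold enlargement of $Q$. An affine function that is nonnegative on $3Q$ has maximum on $Q$ at most twice its minimum on $Q$. If $3Q\subset X$, apply this to the affine Taylor polynomial of $g$ plus its error bound. We obtain
$$\max_Qg\le2\min_Qg+Cw^2\max_{3Q}\|\nabla^2g\|.\tag{7}$$
Every box is within Hausdorff distance $Cw^3$ of a box whose enlargement lies in $X$. Hence $\max_Qg\le2\min_Qg+Cw^2$ for all boxes. Since $w^3\le\Delta$, the boxes that are not inner contribute at most $Chw^{-p}\Delta$ to (6).

Let $V_0$ be a large constant, chosen below. Inner boxes with $\max_Qg\le V_0\Delta$ contribute at most $Cw^{-p}\Delta$. Group the remaining inner boxes in (6) by
$$V\Delta<\max_Qg\le2V\Delta,\qquad V=V_0,2V_0,4V_0,\ldots$$
A nonempty group has $V\le Cw^2/\Delta\le C/w$, so there are $O(h)$ groups.

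Fix a group and put $\kappa=c_1V\Delta/w^2$, with $c_1$ small. A symmetric matrix is determined by its quadratic form on the directions $e_i$ and $(e_i+e_j)/\sqrt2$. By (7), each box of the group therefore has one of these directions $e$ with $|\partial_e^2g|\ge3\kappa$ somewhere on $3Q$.

Over a distance $c_2Vw$, the function $\partial_e^2g$ changes by at most
$$C(c_2Vw)^{\nu-2}\le Cc_2^{\nu-2}Vw^{\nu-2}\le\kappa,$$
provided $c_2$ is small. Here we used $0<\nu-2\le1$. Choose $V_0\ge\max\{4,3\sqrt p/c_2\}$. The box then lies in
$$F_e=\{x\in X:\ g(x)\le2V\Delta,\ |\partial_e^2g(x)|\ge2\kappa\}.$$

Each line in direction $e$ meets $X$ in a segment, which splits into at most $C/(Vw)$ pieces of length at most $c_2Vw$. On a piece meeting $F_e$, the derivative $\partial_e^2g$ has constant sign and modulus at least $\kappa$. The part of that piece where $0\le g\le2V\Delta$ thus has length at most $C\sqrt{V\Delta/\kappa}\le Cw$. By Fubini's theorem, $\mathrm{vol}(F_e)\le C/V$. The group has at most $Cw^{-p}/V$ boxes and contributes at most $Cw^{-p}\Delta$. This proves (6).

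For the policy, take $n=2$ and choose $2^{-I}\asymp w^\nu$ with $2^{-I}\ge\max\{w^\nu,(2D+2)\max_QE(Q)\}$. Announce $\bigcup_QZ(Q)$. At each level $i=0,\ldots,I$, call $\mathrm{Fit}(Q,2^{-i})$ on every remaining box. Then discard the boxes whose estimated maximum is more than $2\cdot2^{-i}$ below the best one.

On the event of Proposition 1, a box containing $x^*$ survives, and every box fitted at level $i$ has $\min_Qg\le8\cdot2^{-i}$. By (6), level $i$ has regret at most $C\Lambda hw^{-p}2^i$. As the second grid, announce a maximizer of the final estimates and evaluate it until time $T$. Its gap is at most $2\cdot2^{-I}$. With $\delta=1/T$, the expected regret is $O(\sqrt{Td_T}\log^2T)$.

**No bounded number suffices for $\mathcal C_\nu$ with $\nu>3$.** Suppose that policies with $M=T^{\rho+o(1)}$ have worst-case expected regret at most $R=T^{1-\nu\omega+o(1)}$. For $0<\alpha<\omega$, put
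$$\varepsilon=\frac{(\nu-3)\alpha}{2\nu+3p},\qquad w=T^{-\omega},\qquad W=wT^\alpha,\qquad v=wT^\varepsilon,\qquad a=W^\nu T^{-\varepsilon}.$$

Place $K\asymp W^{-p}$ cubes of side $2W$ in a fixed subcube of $X$. In cube $b$, draw $z^b$ independently and uniformly from the concentric cube of side $W/(2\sqrt p)$, and set
$$f(x)=-a\,\chi(\zeta_b(x))\,(x_1-z_1^b)^2/W^2.$$
Here the subscript $1$ denotes the first coordinate. By (S), this block has Hölder norm $O(T^{-\varepsilon})$. We allow a fixed number of independent blocks in other subcubes, so $\max f=0$.

Draw $b$ uniformly and let
$$U=\{x\in B(z^b,v):\ |x_1-z_1^b|<wT^{-p\varepsilon}\}.$$
Its volume is at most $Cw^pT^{-\varepsilon}$. We show that, with probability tending to one,
$$T^{1-\alpha/\omega}<\tau(U)<T^{1-\varepsilon}.\tag{8}$$

For the left inequality, redraw $z^b$ as in part 1 of Lemma 5. Under the original function, the grids meet the redrawn set with probability at most
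$$C\,\frac{rM}K\,\frac{w^pT^{-\varepsilon}}{W^p}=T^{-\varepsilon+o(1)}.$$
The averaged sum in (2) is at most $a^2T^{1-\alpha/\omega}/K\le CT^{-2\varepsilon}$.

For the right inequality, let $\eta=v^\nu T^{-\varepsilon}$ and $f'=f+\eta\chi((\cdot-z^b)/v)$. Then $f'\in\mathcal C_\nu$ for large $T$. On $B(z^b,v)\setminus U$,
$$-f\ge\Gamma:=w^\nu T^{(\nu-2)\alpha-(2p+1)\varepsilon}\ge\eta.$$
So $f'\le0$ outside $U$, while $f'(z^b)=\eta$. Markov's inequality gives
$$\mathbb P_{f'}(\tau(U)\ge T^{1-\varepsilon})\le\frac{R}{\eta T^{1-\varepsilon}}=T^{-(\nu-2)\varepsilon+o(1)}.$$

Outside $U$ we have $(f-f')^2\le(\eta^2/\Gamma)(-f)\mathbf 1_{B(z^b,v)}$. The function $f$ and the run on it are independent of $b$ and of the last $p-1$ coordinates of $z^b$. Over these variables, any given point lies in $B(z^b,v)$ with probability at most $CK^{-1}(v/W)^{p-1}$. The averaged sum in (2), stopped at $\tau(U)$, is therefore at most
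$$C\,\frac{\eta^2}\Gamma\,\frac RK\Big(\frac vW\Big)^{p-1}=T^{(3-\nu)\alpha+(2\nu+3p-2)\varepsilon+o(1)}=T^{-2\varepsilon+o(1)}.$$
This proves (8).

Now use $r+1$ blocks, with $\alpha_1=\omega/2$ and $\alpha_{i+1}=\omega\varepsilon_i$. Their windows (8) are disjoint. Some run thus announces $r+1$ grids, which is a contradiction. ∎

### B.5 Proof of Theorem 4

**Upper bound.** The case $r=1$ is trivial. Let $r\ge2$ and $\varepsilon>0$. Derivatives of each fixed order are uniformly bounded on $\mathcal G$. With $2^{-h}\asymp T^{-\varepsilon}$ and $n=\lceil1/\varepsilon\rceil$, Taylor's theorem gives $E(Q)\le C/T$.

Apply Proposition 2 with $2^I\asymp T^{1-\kappa_r}$, $\delta=1/T$ and the trivial bound $K'\le2^{hp}$. Since $(1-\kappa_r)/(1-2^{1-r})=\kappa_r$, the expected regret is $O(T^{\kappa_r+p\varepsilon}\log T)$. The grids have $O(T^{p\varepsilon})$ points. Let $\varepsilon\to0$ sufficiently slowly.

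**Lower bound.** Suppose that, along a sequence of horizons, the worst-case expected regret is at most $T^\kappa$ with $1/2<\kappa<\kappa_r$. Fix an integer $\beta\ge1$ and put $J=r$ and $\lambda=\kappa/q_1$. Choose $0<\mu<\lambda/(2\beta+1)$.

Use (3) with the single cube $X$, with $f_0=0$, and with
$$\chi_1(x)=e^{-|x|^2/\sigma^2},\qquad N=\lceil T^\mu\rceil,\qquad L=T^\lambda,\qquad\gamma=T^{-\kappa-\mu}.$$
The RKHS contains $\chi_1\Pi_{q_1}$, which is spanned by derivatives of $k(x',\cdot)$ at $x'=0$. By Lemma 4, $\|f_\theta\|\le C\gamma L^{q_1}=CT^{-\mu}$. So $f_\theta\in\mathcal G$ for large $T$.

Also $\max f_\theta\ge-r\gamma$. Lemma 5 therefore applies with $R=T^\kappa+r\gamma T\le CT^\kappa$. Since $M=T^{o(1)}$, both $\eta_1$ and $\eta_2$ tend to zero.

The first grid is announced at time $0$, so part 1 of Lemma 5 gives $m(U_1^1)\ge2$ with probability tending to one. By part 2, with probability tending to one the indices $m(U_j^1)$ increase strictly as long as they are finite. There are only $r$ grids, so on these events no grid meets $U_r^1$.

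Every evaluation then has gap at least $\gamma(e^{-p/\sigma^2}Y^2-r)$, where
$$Y^2\asymp T^{\kappa(\beta/A)^{r-1}-2\mu}\to\infty.$$
Comparing with the assumed regret gives
$$\kappa\ge1-\kappa-3\mu+\kappa\Big(\frac\beta{2\beta+3}\Big)^{r-1}.$$
Let $\mu\to0$ and then $\beta\to\infty$. We obtain $\kappa\ge\kappa_r$, which is a contradiction. ∎
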